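# Nowcasting Epidemic Curves on Arbitrary Networks Using Linked Indirect Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

In an indirect survey, respondents report how many of the people they know belong to a *hidden population*. Existing guarantees for tracking such a population over time assume that membership is unrelated to network degree. Contagion breaks this assumption, and the resulting bias changes during an epidemic. We show that the bias can be removed if each respondent's counts are *linked* across time. Let $p$ bound the probability of transmission along one tie. We prove that (i) when transmission rates are known, linked counts recover the epidemic curve, including its scale, on every network with relative error $\tilde O(\sqrt p)$, apart from terms for sampling, imported cases and small outbreaks; and (ii) when the rates are unknown and vary arbitrarily, also asking for network sizes gives the same error up to a degree-heterogeneity factor, with no external calibration. The bounds do not grow with the population size, and respondents never disclose their own status. We also prove that the rate $\sqrt p$ is optimal up to logarithms, that unlinked reports can miss the trend by an arbitrary factor even in a census, and that network sizes are necessary when rates are unknown.

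## 1 Introduction

Indirect surveys collect *aggregated relational data (ARD)*: answers to questions such as "how many people do you know who fell ill this week?" They protect the respondent, and each answer covers many people. Online deployment makes it possible to repeat them throughout an epidemic.

Srivastava et al. (2024) gave a theory for this setting. They showed that the mean response is a constant multiple of the prevalence, so that it reveals the trend. Their argument assumes that a neighbor's infection status is independent of the respondent's degree, and it treats the reported neighbors as representative of the population. An infection that spreads between people does not behave this way. It reaches well-connected people first and later moves to less connected ones (Christakis and Fowler 2010; Freedman et al. 2026). Since each case is counted once per acquaintance, the multiplier drifts with the epidemic.

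We ask *whether an indirect survey can recover the true curve when the hidden population spreads over an arbitrary unknown network*. The answer depends on the survey design. Our starting point is that a respondent's past counts measure that respondent's own risk. We use the counts to estimate who is becoming infected, and hence how visible the new cases are.

### 1.1 Related Work

**NSUM.** The Network Scale-up Method (NSUM) divides reported counts by reported network sizes (Killworth et al. 1998; Laga, Bao, and Niu 2021). It is biased when hidden individuals have atypical degrees. Feehan and Salganik (2016) correct this by equating reports given with reports received, which requires interviewing the hidden population. Laga et al. (2023) avoid those interviews by assuming a form for the bias that is shared with groups of known size.

The closest error bounds are those of Díaz-Aranda et al. (2025). They prove accuracy when neighbors are drawn uniformly at random. For an adversarial network and hidden set on $N$ nodes, they show that every deterministic estimator can be wrong by a factor $\Omega(\sqrt N)$, even with a census. We keep the network adversarial and let the hidden set grow by contagion. To our knowledge, no previous ARD guarantee covers this case.

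**Epidemics on networks.** Limit theorems are known for configuration models (Janson, Luczak, and Windridge 2014), and local exploration predicts final sizes on expanders (Alimohammadi, Borgs, and Saberi 2021). On graphs with cycles, message passing gives one-sided bounds (Wilkinson, Ball, and Sharkey 2016). Keliger and Horváth (2022) prove that mean-field equations have error of order the square root of the largest edge weight. Their error is additive, requires bounded normalized degrees, and has constants that grow exponentially in time. The equations also take the whole network as input. Our Lemma 2 instead compares the realized epidemic with its realized exposures. Its error is relative and depends only logarithmically on degrees and, for large outbreaks, on time.

**Techniques.** Converting exposure into risk is classical (Sellke 1983; Becker 1989), and our error identity is the Duhamel equation for survival functions (Gill and Johansen 1990). We use Maurey's sparsification (Pisier 1981), an inequality of Bercu and Touati (2008), and the method of mixtures (de la Peña, Klass, and Lai 2004). Bounding a bias by a description length is in the spirit of Chatterjee and Dembo (2016) and Russo and Zou (2016). Our stability lemma follows the principle of Crandall and Tartar (1980) that order preservation and conservation give $L^1$ contraction.

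### 1.2 Contributions

- We prove that exposures determine incidence on every network, although each person's exposure depends on whether that person was infected (Lemma 2). This gives an estimator that needs no network sizes when rates are known (Theorem 1).
- We give a self-calibrating estimator for unknown, time-varying rates, and prove that it does not amplify earlier errors (Lemma 4 and Theorem 2).
- We prove that linking is necessary, and that network sizes are necessary when rates are unknown (Theorems 3 and 4).
- We prove that no estimator improves on the rate $\sqrt p$ by more than a logarithmic factor (Theorem 5).

All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Latent Graph Formulation

Let $V$ be a population of $N$ people. Let $W\in[0,1]^{V\times V}$ be an unknown symmetric matrix with zero diagonal, and put $D_u=\sum_v W_{uv}$. Time runs over steps $0,\dots,T$. Let $\tau_v$ be the step at which $v$ is infected, and let $H_t=\{v:\tau_v\le t\}$. We want the cumulative rate $f_t=|H_t|/N$ and the incidence $y_t=f_t-f_{t-1}$, where $f_{-1}=0$.

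Fix $p\in(0,1)$ and a known infectiousness profile $g_1,g_2,\ldots\ge0$ with $\sum_j g_j\le1$. Set $g_j=0$ for $j\le0$.

**Assumption 1 (Contagion).** At each step $t\ge1$, a rate $\theta_t\in[0,p]$ is chosen. Each $v$ then infects each uninfected $u$ independently with probability $W_{uv}q_v(t)$, where $q_v(t)=\theta_t g_{t-\tau_v}$. After this, any set of uninfected people may be added as *imported* cases. Rates and imports may depend arbitrarily on the past.

The set $J$ of imported cases includes $H_0$. Let $\mathcal F_t$ denote the history through step $t$, including the choice of $\theta_{t+1}$. Note that $\sum_t q_v(t)\le p$.

**Assumption 2 (Linked survey).** Independently of the epidemic, $n$ respondents are drawn uniformly with replacement. A respondent $u$ has a list of acquaintances that contains each $v$ independently with probability $W_{uv}$. Lists are independent across interviews. The respondent reports the counts $x(0),\dots,x(T)$, where $x(t)$ is the number of listed people infected at step $t$, and may also report the list size $d$.

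If $W$ has entries in $\{0,1\}$, this is an epidemic on an arbitrary fixed graph. If $W$ is fractional, ***the latent graph need not be the contact graph***: acquaintances are only a sample of the people who could infect the respondent. This covers block and latent-space models.

Our bounds use the expected outbreak size $m=\mathbb E|H_T|>0$ and the quantities

$$
\bar f=\frac mN,\qquad \iota=\frac{\mathbb E|J|}{m},\qquad
\Delta=\max\Big\{1,\Big(\frac1m\sum_u D_u^2\,P(u\in H_T)\Big)^{1/2}\Big\},
$$

$$
L=\ln\frac{6T\Delta}{p},\qquad \epsilon=\sqrt{pL+T/m}.
$$

Thus $\iota$ is the imported share of cases, and $\Delta$ is the root-mean-square degree of a case. For large outbreaks, $\epsilon=\tilde O(\sqrt p)$.

### 2.2 Leveraging Exposure Histories

For $t\geq 1$ define

$$
h_u(t)=1-\prod_v\big(1-W_{uv}q_v(t)\big),\qquad K_u(t)=\prod_{r=1}^t\big(1-h_u(r)\big),\qquad b_u(t)=K_u(t-1)h_u(t).
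$$

Set $K_u(0)=1$ and $b_u(0)=0$. Let $B_u=\sum_t b_u(t)=1-K_u(T)$ and $z_u(t)=\mathbf 1\{\tau_u=t\}$.

It is tempting to read $b_u(t)$ as the probability that $u$ is infected at step $t$. This is wrong, because an infected $u$ goes on to infect others and so changes its own later exposure. The effect is always bounded.

**Lemma 1.** *For every $u$, $\ \tfrac12P(u\in H_T\setminus J)\le \mathbb E B_u\le 2P(u\in H_T)$.*

Our main technical result says that the effect vanishes in aggregate as $p\to0$.

**Lemma 2.** *For fixed weights $w_u\ge0$, let $m_w=\sum_u w_u^2P(u\in H_T)$. Then*

$$
\mathbb E\sum_{t=0}^T\Big|\sum_u w_u\big(z_u(t)-b_u(t)\big)\Big|\le 9\epsilon\sqrt{m\,m_w}+2\,\mathbb E\sum_{u\in J}w_u .
$$

So ***exposures determine incidence on every network***, whatever its cycles, clusters or hubs. The reason is that all the exposures can be represented by a random subsample containing about a fraction $p$ of the cases. Such a subsample carries too little information to correlate strongly with the individual infection outcomes.

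For one respondent and a candidate rate $\vartheta\in[0,1]$, define

$$
a(t;\vartheta)=\prod_{s<t}(1-\vartheta g_{t-s})^{x(s)},\qquad k(t)=\prod_{r=1}^t a(r;\theta_r),\qquad \beta(t)=k(t-1)-k(t),
$$

with $k(0)=1$ and $\beta(0)=0$.

**Lemma 3.** *Fix the epidemic and the respondent $u$, and let $\mathbb E_u$ average over the list. Then $\sum_t\mathbb E_u\beta(t)\le B_u$ and*

$$
\sum_t|\mathbb E_u\beta(t)-b_u(t)|\le2pB_u,\qquad
\sum_t\big|\mathbb E_u[d\beta(t)]-D_u\mathbb E_u\beta(t)\big|\le 2B_u .
$$

Let $\tilde y_t$ be the sample mean of $\beta(t)$. Sampling noise enters through

$$
s_1=\sum_{t=1}^T\mathbb E\sqrt{\operatorname{Var}(\beta(t)\mid\mathcal F_T)},\qquad
s_2=\sum_{t=1}^T\mathbb E\sqrt{\operatorname{Var}(x(t)-d\beta(t)\mid\mathcal F_T)}.
$$

Since $\sum_t\beta(t)\le1$ and $\sum_tx(t)\le d$, Cauchy–Schwarz and Lemmas 1 and 3 give $s_1\le\sqrt{2T\bar f}$ and $s_2\le\sqrt{2T\,\mathbb Ed^2}$.

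**Theorem 1 (Known rates).** *For every network,*

$$
\mathbb E\sum_{t=0}^T|\tilde y_t-y_t|\le(12\epsilon+2\iota)\bar f+\frac{s_1}{\sqrt n}.
$$

This controls ***the whole realized curve and its scale, without asking for network sizes***. On a fixed graph $\beta=b_u$, so Lemma 1 also places $\mathbb E\sum_t\tilde y_t$ in $[(1-\iota)\bar f/2,\,2\bar f]$ for every $p$.

**Comparison Against Direct Reporting.** Since $\beta(t)\in[0,1]$, its variance is at most that of a yes/no answer with the same mean $\mu$. If no count exceeds $x_{\max}$, then $\beta(t)\le px_{\max}$, and the variance is at most $px_{\max}\mu$.

### 2.3 Self-Calibration When Rates Are Unknown

Interventions change $\theta_t$ in ways that the analyst rarely knows. Symmetry of $W$ supplies one equation for each unknown rate: reports of new cases should add up to the network sizes of the new cases.

Index respondents by $i$ and set $\hat k_i(0)=1$. For $t=1,\dots,T$, define

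$$
\Phi_t(\vartheta)=\sum_i d_i\,\hat k_i(t-1)\big(1-a_i(t;\vartheta)\big),\qquad
\hat\theta_t\in\operatorname*{argmin}_{\vartheta\in[0,1]}\Big|\Phi_t(\vartheta)-\sum_i x_i(t)\Big|,
$$

$$
\hat k_i(t)=\hat k_i(t-1)\,a_i(t;\hat\theta_t),\qquad \hat f_t=\frac1n\sum_i\big(1-\hat k_i(t)\big).
$$

The function $\Phi_t$ is continuous and nondecreasing, so bisection finds $\hat\theta_t$. The estimate $\hat f_t$ uses only reports through step $t$, and it does not use $p$.

When the equation is solved exactly, the estimated incidence is the mean count divided by a risk-weighted mean network size. This has the form of the estimator of Feehan and Salganik (2016), with earlier counts replacing interviews with the hidden population.

A recursion of this kind could amplify its errors exponentially. This one does not. Let $\eta_t=\sum_i\big(d_i\beta_i(t)-x_i(t)\big)$ be the residual at the true rates.

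**Lemma 4.** *For every sample and every $t$,*

$$\sum_i d_i|\hat k_i(t)-k_i(t)|\le\sum_{s=1}^t|\eta_s|.$$

**Theorem 2 (Unknown rates).** *For every network, every rule for choosing rates and imports, and every $\delta>0$,*

$$
\mathbb E\max_{t\le T}|\hat f_t-f_t|\le16\Big(1+\frac\Delta\delta\Big)(\epsilon+\sqrt\iota)\,\bar f+\frac{s_1+s_2/\delta}{\sqrt n}+P(d<\delta).
$$

So ***the survey calibrates itself***. On a fixed graph without isolated nodes, taking $\delta$ to be the minimum degree removes the last term. The rate of cases in any time window is a difference of two values of $f_t$, so it is estimated with at most twice this error.

Some dependence on heterogeneity is unavoidable. On a huge star whose center is imported, every leaf gives the same report whatever $\theta_1$ is, although a fraction of about $\theta_1g_1$ of the leaves is infected at step 1.

## 3 Results and Analysis

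We now show that the ingredients of Theorems 1 and 2 are needed. Throughout this section $g_1=1$, and constants may depend on $\rho$, $T$ and $\alpha$.

### 3.1 Unlinked Reports

Call a survey *unlinked* if each anonymous report consists of $d$ and the counts for at most $T-1$ consecutive steps. This includes repeated cross-sections whose recall period is shorter than the epidemic.

**Theorem 3.** *Fix integers $\rho\ge2$ and $T\ge3$. For all small $p$, there are a graph, known rates and two fixed import schedules with the following property. For every estimator based on unlinked reports, even from everyone, one of the schedules makes it miss $y_T/y_1$ by a factor of at least $\sqrt\rho$ with probability at least $(1-p)/2$. In both scenarios $\epsilon+\sqrt\iota=O(\sqrt{p\ln(1/p)})$, and $\Delta/\delta\le3\rho$ for the minimum degree $\delta$.*

Thus ***no smoothing or reweighting of unlinked reports recovers the trend in general***. On the same instances, the error in Theorem 2 tends to zero as $p\to0$ and $n\to\infty$.

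### 3.2 Reports Without Network Sizes

**Theorem 4.** *Fix $\rho\ge2$, $n$ and $p\le1/10$, and let $T=3$. There are two sequences of instances with $N\to\infty$ such that the total variation distance between the laws of $n$ linked count histories tends to zero. In probability, $y_3/y_1\to1$ along one sequence and $y_3/y_1\to1/\rho$ along the other. Both have $\epsilon+\sqrt\iota=O(\sqrt{p\ln(1/p)})$, and $\delta$ can be chosen with $\Delta/\delta\le2\rho$ and $P(d<\delta)=O(p)$.*

The table summarizes which designs recover the trend as $p\to0$, for large outbreaks with few imports and bounded heterogeneity.

| Reports | Rates known | Rates unknown |
|---|---|---|
| Unlinked, with or without sizes | No (Theorem 3) | No (Theorem 3) |
| Linked, without sizes | Yes (Theorem 1) | No (Theorem 4) |
| Linked, with sizes | Yes (Theorem 1) | Yes (Theorem 2) |

### 3.3 Optimality of the Rate

**Theorem 5.** *Fix $\alpha\ge2$ and let $T=4$. For all small $p$, there are a graph, known rates and two import rules, with $m\ge p^{-\alpha}$, $\iota=O(p)$ and $\epsilon=O(\sqrt{p\ln(1/p)})$, with the following property. Every estimator of $f_4$, even one given the graph and everyone's identified linked reports, has error*

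$$\Omega\Big(\bar f\sqrt{p/\ln(1/p)}\Big)$$

*with probability at least $1/3$ under one of the rules.*

So ***Theorem 1 is optimal up to a logarithmic factor***, and the $\sqrt p$ term persists in large outbreaks.

## 4 Discussion

**Survey Design.** Srivastava et al. (2024) advise against re-interviewing the same people, in order to keep responses independent over time. When the hidden population is contagious, this dependence is what identifies the trend. Linked counts can come from a panel, or from one interview that asks when each acquaintance fell ill.

**Extension to Partial Lists and Unequal Risk.** Suppose respondents list each tie only with a common unknown probability $\nu>p$, and use that list for both $d$ and the counts. This is our model with $\nu W$ and $\theta_t/\nu$, so Theorem 2 applies with $p/\nu$ in place of $p$.

Both upper bounds also hold if $u$'s transmission probabilities are multiplied by a reported susceptibility $c_u\in[0,1]$, provided $\vartheta$ is replaced by $c_u\vartheta$ in $a(t;\vartheta)$. Indeed, Lemmas 1 and 2 do not use symmetry and apply to the matrix $(c_uW_{uv})$, while Lemmas 3 and 4 apply to the scaled rates.

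**Limitations.** Our assumptions replace those of Srivastava et al. and do not contain them. We require truthful reports, a known profile $g$, and acquaintances who are representative of exposure. Unreported differences in susceptibility are not covered. Errors are relative to the cumulative outbreak size, so they may be large compared with incidence in a deep trough. The constants make Theorems 1 and 2 informative only for very small $p$, and we report no experiments. Theorem 5 uses imports that react to the epidemic; a better exponent may hold when rates and imports are fixed in advance.

## 5 Conclusions

Contagion biases indirect surveys, but it also makes each respondent's counts a measure of that respondent's risk. We used this to recover the epidemic curve on arbitrary networks, at a nearly optimal rate when transmission rates are known, and without external calibration when they are not. The lower bounds identify what such a survey must collect: counts linked over time and, if rates are unknown, network sizes.

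# Supplementary Material

## A Proofs

Let $S_u(t)=\mathbf 1\{u\notin H_t\}$ and $\pi_u(t)=S_u(t-1)h_u(t)$. Let $I_u(t)$ indicate that $u$ is infected by transmission at step $t$, and let $j_u(t)=z_u(t)-I_u(t)$ indicate importation. Given $\mathcal F_{t-1}$, the $I_u(t)$ are independent Bernoulli variables with means $\pi_u(t)$. Put $\xi_u(t)=I_u(t)-\pi_u(t)$, with $\xi_u(0)=0$. We repeatedly use

$$
\mathbb E\sum_t\pi_u(t)=P(u\in H_T\setminus J),\qquad \sum_uD_uP(u\in H_T)\le m\Delta. \tag{1}
$$

The inequality is Cauchy–Schwarz.

### Proof of Lemma 1

If $u\notin H_T$, then $B_u\le\sum_th_u(t)=\sum_t\pi_u(t)$. Hence $B_u\le\mathbf 1\{u\in H_T\}+\sum_t\pi_u(t)$ in all cases, and (1) gives the upper bound.

The process $S_u(t)(1-K_u(t))$ is nonnegative and starts at zero. Write $h=h_u(t)$ and $K=K_u(t-1)$. Imports can only decrease the process, so its conditional expected increment is at most

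$$
S_u(t-1)\big[-h+K\big(1-(1-h)^2\big)\big]\le 2b_u(t)-\pi_u(t).
$$

Summing over $t$ and using (1) gives the lower bound. ∎

### Proof of Lemma 2

**Step 1: an error identity.** Let $e_u(t)=K_u(t)-S_u(t)$, with $e_u(-1)=0$ and $h_u(0)=0$. Then

$$
e_u(t)=(1-h_u(t))e_u(t-1)+\xi_u(t)+j_u(t),\qquad z_u(t)-b_u(t)=e_u(t)-e_u(t-1).
$$

Choose $\mathcal F_T$-measurable signs $\sigma_t\in\{\pm1\}$ that realize the absolute values in the lemma. Solving the recursion, the sum in the lemma equals

$$
\sum_{u,s}w_u\big(\xi_u(s)+j_u(s)\big)\big(\sigma_s-\varphi_u(s)\big),\qquad
\varphi_u(s)=\sum_{t>s}\sigma_th_u(t)\prod_{s<r<t}(1-h_u(r)). \tag{2}
$$

Since $|\varphi_u(s)|\le1$, the terms containing $j_u$ contribute at most $2\sum_{u\in J}w_u$. The remaining sum is not a martingale, because $\sigma_s$ and $\varphi_u(s)$ depend on the future.

**Step 2: sparsifying the future.** Write $[T]=\{1,\dots,T\}$. For a set $\Lambda\subseteq V\times[T]$ and signs $\sigma$, define $\varphi_u(s;\Lambda,\sigma)$ as in (2), with each $h_u(t)$ replaced by

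$$1-\prod_{v:(v,t)\in\Lambda}(1-W_{uv}).$$

Equivalently, let each $(v,t)\in\Lambda$ succeed independently with probability $W_{uv}$. Then $\varphi_u(s;\Lambda,\sigma)$ is the expected sign at the first success after $s$, counted as zero if there is none. Hence it lies in $[-1,1]$, and for $\Lambda'\subseteq\Lambda$,

$$
|\varphi_u(s;\Lambda,\sigma)-\varphi_u(s;\Lambda',\sigma)|\le2\min\Big\{1,\sum_{(v,t)\in\Lambda\setminus\Lambda'}W_{uv}\Big\}. \tag{3}
$$

Given $\mathcal F_T$, form a random set $\Gamma$ by including each $(v,t)$ independently with probability $q_v(t)$. Independence gives

$$
\mathbb E[\varphi_u(s;\Gamma,\sigma)\mid\mathcal F_T]=\varphi_u(s),\qquad \mathbb E|\Gamma|\le pm .
$$

Describing $\Gamma$ among all of $V\times[T]$ would cost a factor $\ln N$. To avoid this, define

$$
C_v(s)=\sum_{r\le s}\sum_uW_{uv}\pi_u(r),\qquad \mathcal A_s=\{v:C_v(s)>1\}.
$$

The sets $\mathcal A_s$ increase with $s$, and $\mathcal A_s$ is $\mathcal F_{s-1}$-measurable. By (1),

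$$
\mathbb E|\mathcal A_T|\le\sum_v\mathbb EC_v(T)\le m\Delta. \tag{4}
$$

Write $\Lambda_s=\Lambda\cap(\mathcal A_s\times[T])$ and

$$
M(\Lambda,\sigma)=\sum_u\sum_{s=1}^Tw_u\xi_u(s)\big(\sigma_s-\varphi_u(s;\Lambda_s,\sigma)\big).
$$

By (3) and $\min\{1,x\}\le\sqrt x$, the expectation of the $\xi$-part of (2) is at most $\mathbb EM(\Gamma,\sigma)+\mathbb ER$, where

$$
R=2\sum_{u,s}w_u|\xi_u(s)|\sqrt{\psi_u(s)},\qquad \psi_u(s)=\sum_{(v,t)\in\Gamma,\ v\notin\mathcal A_s}W_{uv}.
$$

**Step 3: the main term.** For all real $x$,

$$e^{x-x^2/2}\le1+x+x^2/2.$$

To see this, note that $\ln(1+x+x^2/2)-x+x^2/2$ vanishes at $0$. Its derivative is $x(1+x/2+x^2/2)/(1+x+x^2/2)$, which has the sign of $x$. It follows that $\mathbb Ee^{X-X^2/2}\le e^{\mathbb EX^2/2}$ for any centered $X$.

For *deterministic* $\Lambda$ and $\sigma$, the coefficient of $\xi_u(s)$ in $M$ is $\mathcal F_{s-1}$-measurable and at most $2w_u$ in absolute value. Applying the last inequality conditionally at each step gives, for every $\lambda>0$,

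$$
\mathbb E\exp\big(\lambda M(\Lambda,\sigma)-2\lambda^2\Xi\big)\le1,\qquad \Xi=\sum_{u,s}w_u^2\big(\xi_u(s)^2+\pi_u(s)\big).
$$

Moreover, $\mathbb E\Xi\le2m_w$.

Let $\bar Z$ be the average of this exponential over uniform signs $\sigma_1,\dots,\sigma_T$ and over a set $\Lambda$ that contains each pair independently with probability $\gamma=p/(2T\Delta)\le1/2$. Then $\mathbb E\bar Z\le1$, so $\mathbb E\ln\bar Z\le0$.

On each realization of the epidemic, $M$ depends on $\Lambda$ only through $\Lambda_T$. The averaging distribution gives mass at least

$$2^{-T}\gamma^{|\Gamma|}(1-\gamma)^{T|\mathcal A_T|}$$

to the choices that have the realized signs and satisfy $\Lambda_T=\Gamma_T$. Since $1-\gamma\ge e^{-2\gamma}$, on every realization

$$
\lambda M(\Gamma,\sigma)\le\ln\bar Z+2\lambda^2\Xi+T\ln2+|\Gamma|\ln(1/\gamma)+2\gamma T|\mathcal A_T|.
$$

Taking expectations and using (4),

$$
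\lambda\,\mathbb EM(\Gamma,\sigma)\le4\lambda^2m_w+T+pm\big(\ln(1/\gamma)+1\big)\le4\lambda^2m_w+\epsilon^2m.
$$

Optimizing over $\lambda$ gives

$$\mathbb EM(\Gamma,\sigma)\le4\epsilon\sqrt{m\,m_w}. \tag{5}$$

**Step 4: the remainder.** Define

$$
Z_v=\sum_{s:\,v\notin\mathcal A_s}\sum_uW_{uv}I_u(s),\qquad \tilde C_v=\sum_{s:\,v\notin\mathcal A_s}\sum_uW_{uv}\pi_u(s).
$$

Then $\tilde C_v\le\min\{1,C_v(T)\}$. Since $e^x-1\le2x$ on $[0,1]$, conditioning step by step gives $\mathbb Ee^{Z_v-2\tilde C_v}\le1$. Therefore

$$
e^{-2}\,\mathbb E(e^{Z_v}-1)\le\mathbb E\big[(e^{Z_v}-1)e^{-2\tilde C_v}\big]\le1-\mathbb Ee^{-2\tilde C_v}\le2\,\mathbb EC_v(T).
$$

By (4), $\sum_v\mathbb E(e^{Z_v}-1)\le15m\Delta$. For any $\kappa\ge0$,

$$Z_v\mathbf 1\{v\in H_T\}\le\kappa\mathbf 1\{v\in H_T\}+e^{-\kappa}(e^{Z_v}-1).$$

Taking $\kappa=\ln(15\Delta)$ yields

$$\mathbb E\sum_{v\in H_T}(Z_v+1)\le(\kappa+2)m\le3Lm.$$

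Now $\mathbb E[\psi_u(s)\mid\mathcal F_T]\le p\sum_{v\in H_T\setminus\mathcal A_s}W_{uv}$ and $|\xi_u(s)|\le I_u(s)+\pi_u(s)$. Hence

$$
\mathbb E\sum_{u,s}|\xi_u(s)|\psi_u(s)\le p\,\mathbb E\sum_{v\in H_T}(Z_v+\tilde C_v)\le3pLm .
$$

Also $\mathbb E\sum_{u,s}w_u^2|\xi_u(s)|\le2m_w$. Cauchy–Schwarz gives

$$\mathbb ER\le2\sqrt{6pLm\,m_w}\le5\epsilon\sqrt{m\,m_w}.$$

Adding (5) and the import term completes the proof. ∎

### Proof of Lemma 3

Let $A_v$ indicate that $v$ is on the list. Independently, let each $(v,t)\in V\times[T]$ *fire* with probability $q_v(t)$. Let $\zeta_v$ be the first time that $v$ fires, or $\infty$ if it never does, and put $\omega=\min\{\zeta_v:A_v=1\}$. Then $\beta(t)=P(\omega=t\mid A)$.

Write $Q=P(\zeta_v<t)\le p$. Condition on the complement of the event $\{A_v=1,\zeta_v<t\}$. The conditional probability of $\{A_v=1,\zeta_v=t\}$ is

$$
W_{uv}q_v(t)\,\frac{1-Q}{1-W_{uv}Q}\ \in\ \big[(1-p)W_{uv}q_v(t),\ W_{uv}q_v(t)\big].
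$$

So $\omega$ has the law of the first success time among independent trials $(v,t)$ with these probabilities. Likewise, $b_u(t)=P(\omega'=t)$, where $\omega'$ is the first success time for probabilities $W_{uv}q_v(t)$.

Couple the two families by erasing each success of the second with probability at most $p$. Then $\omega\ge\omega'$ and $P(\omega\ne\omega')\le pP(\omega'\le T)=pB_u$. This proves the first two claims.

For the third,

$$\mathbb E_u[d\beta(t)]-D_u\mathbb E_u\beta(t)=\sum_v\operatorname{Cov}(A_v,\mathbf 1\{\omega=t\}).$$

Let $\omega^{-v}$ be the minimum defining $\omega$ with $v$ omitted. Changing $A_v$ affects $\omega$ only if $\zeta_v<\omega^{-v}$. Hence

$$
\sum_t|\operatorname{Cov}(A_v,\mathbf 1\{\omega=t\})|\le2W_{uv}P(\zeta_v<\omega^{-v})=2P(A_v=1,\ \zeta_v<\omega^{-v}).
$$

These events are disjoint for different $v$, and each implies $\omega\le T$. Their probabilities therefore sum to at most $B_u$. ∎

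### Proof of Theorem 1

Given $\mathcal F_T$, the reports are independent and identically distributed. So $\tilde y_t$ differs from its conditional mean by at most $s_1/\sqrt n$ in expected total over $t$.

By Lemmas 1 and 3, replacing that conditional mean by $N^{-1}\sum_ub_u(t)$ costs at most $4p\bar f$. This is at most $3\epsilon\bar f$, because $\epsilon\ge\sqrt{p\ln6}$. By Lemma 2 with $w_u=1$, replacing the latter by $y_t$ costs at most $(9\epsilon+2\iota)\bar f$. ∎

### Proof of Lemma 4

Write $a_i=a_i(t;\theta_t)$, $\hat a_i=a_i(t;\hat\theta_t)$ and $e_i=\hat k_i(t-1)-k_i(t-1)$. Then

$$
\hat k_i(t)-k_i(t)=e_ia_i+\hat k_i(t-1)(\hat a_i-a_i).
$$

Every $a_i(t;\cdot)$ is nonincreasing, so the differences $\hat a_i-a_i$ all have the same weak sign. Therefore

$$
\sum_id_i\hat k_i(t-1)|\hat a_i-a_i|=|\Phi_t(\hat\theta_t)-\Phi_t(\theta_t)|.
$$

The value $\Phi_t(\hat\theta_t)$ is the projection of $\sum_ix_i(t)$ onto the interval $\Phi_t([0,1])$, which contains $\Phi_t(\theta_t)$. So the last expression is at most

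$$
\Big|\Phi_t(\theta_t)-\sum_ix_i(t)\Big|=\Big|\eta_t+\sum_id_ie_i(1-a_i)\Big|\le|\eta_t|+\sum_id_i|e_i|(1-a_i).
$$

Adding $\sum_id_i|e_i|a_i$ gives

$$\sum_id_i|\hat k_i(t)-k_i(t)|\le\sum_id_i|e_i|+|\eta_t|.$$

The lemma follows by induction. ∎

### Proof of Theorem 2

Symmetry of $W$ gives

$$
\mathbb E[x(t)\mid\mathcal F_T]=\frac1N\sum_{u,v}W_{uv}z_v(t)=\frac1N\sum_vD_vz_v(t).
$$

By Lemma 3,

$$
\sum_{t\ge1}\big|\mathbb E[d\beta(t)-x(t)\mid\mathcal F_T]\big|\le\frac1N\sum_t\Big|\sum_uD_u\big(b_u(t)-z_u(t)\big)\Big|+\frac1N\sum_u(2pD_u+2)B_u.
$$

Apply Lemma 2 with $w_u=D_u$, for which $m_w\le m\Delta^2$. Cauchy–Schwarz gives $\mathbb E\sum_{u\in J}D_u\le m\Delta\sqrt\iota$. Using also Lemma 1, (1) and $4p\le3\epsilon$, and adding the sampling error, we get

$$
\frac1n\,\mathbb E\sum_{t\ge1}|\eta_t|\le\big[\Delta(12\epsilon+2\sqrt\iota)+4\big]\bar f+\frac{s_2}{\sqrt n}.
$$

We next absorb the constant $4$. A case $v$ transmits at most $pD_v$ times in expectation, so $(1-\iota)m\le p\Delta m$. Hence

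$$1\le\sqrt{\iota+p\Delta}\le\Delta(\sqrt\iota+\epsilon),$$

and the bracket above is at most $16\Delta(\epsilon+\sqrt\iota)$.

Let $\tilde f_t=\sum_{s\le t}\tilde y_s=n^{-1}\sum_i(1-k_i(t))$. Splitting respondents according to whether $d_i\ge\delta$, Lemma 4 gives

$$
\max_t|\hat f_t-\tilde f_t|\le\frac1{n\delta}\sum_{t\ge1}|\eta_t|+\frac1n\sum_i\mathbf 1\{d_i<\delta\}.
$$

Finally, Theorem 1 bounds $\mathbb E\max_t|\tilde f_t-f_t|$. Adding the two bounds and using $\iota\le\sqrt\iota$ proves the theorem. ∎

### Proof of Theorem 3

Let $\ell=\lceil4\ln(1/p)/p\rceil$, $D=\ell\lceil1/p\rceil$ and $n_0=2\rho D$. Build the graph as follows.

- There are blocks $U_1,U_2$ of size $\rho n_0$ and blocks $P_1,P_2$ of size $n_0$. Each $U$-node has $D$ neighbors in each of the four blocks. Each $P$-node has $\rho D$ neighbors in each.
- For $i,j\in\{1,2\}$ there is a group $G_{ij}$ of size $2\rho^2\ell$. Each of its nodes has $D$ neighbors in $U_i$ and $D$ in $P_j$. Each node of $U_i$ has $\ell$ neighbors in $G_{ij}$, and each node of $P_j$ has $\rho\ell$.

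The edge counts agree on both sides of every pair of sets, and the block sizes are even, so the required regular and biregular graphs exist. The minimum degree is $2D$, and the maximum is at most $6\rho D$.

Set $\theta_1=\theta_T=p$ and all other rates to zero. Import $G_{11}$ at step $0$. At step $T-1$, import $G_{12}$ in scenario I and $G_{21}$ in scenario II.

An uninfected neighbor of an imported group escapes with probability at most $(1-p)^\ell\le p^4$. Since $N=O(p^{-2}\ln(1/p))$, with probability at least $1-p$ nobody escapes. On this event, step $1$ infects exactly $U_1\cup P_1$. Step $T$ infects exactly $P_2$ in scenario I and exactly $U_2$ in scenario II. The two values of $y_T/y_1$ differ by a factor $\rho$.

On the same event, the reports are deterministic. We compare them across scenarios.

- Degrees and counts at steps $0,\dots,T-2$ agree node by node.
- At step $T$, each $U$-node reports $D$ and each $P$-node reports $\rho D$ in both scenarios. The histories of $G_{12}$ and $G_{21}$ are exchanged, and those of $G_{11}$ and $G_{22}$ are unchanged.
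- At step $T-1$, the reports of $U_1$ and $U_2$ are exchanged, as are those of $P_1$ and $P_2$. Apart from this step, the two blocks in each pair differ only at step $0$.

An unlinked report omits step $0$ or step $T-1$. So for each allowed window, the multiset of reports is the same in both scenarios.

The estimator's output thus has the same law on the two good events. With probability at least $1/2$ it lies weakly on one given side of the geometric mean of the two true values. In one scenario it is then wrong by a factor of at least $\sqrt\rho$.

Finally, $m=\Theta(D)$, $\iota=O(\ell/D)=O(p)$ and $L=O(\ln(1/p))$, which gives the stated parameter bounds. ∎

### Proof of Theorem 4

Let $D=p^{-2}$ and $\kappa\in\{1,\rho\}$. Take two communities of size $n_0$ with no ties between them. Off the diagonal, put $W_{uv}=D/n_0$ in the first and $W_{uv}=\kappa D/n_0$ in the second.

Import $\lfloor pn_0\rfloor$ nodes of the first community at step $0$ and $\lfloor pn_0/\kappa\rfloor$ nodes of the second at step $2$. Set $\theta_2=0$. As $n_0\to\infty$, the fractions of the respective communities infected at steps $1$ and $3$ converge in probability to

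$$
(1-p)(1-e^{-\theta_1/p})\qquad\text{and}\qquad(1-p/\kappa)(1-e^{-\theta_3/p}).
$$

Since $0.9(1-e^{-1})>1/2$, we can choose $\theta_1,\theta_3\in[0,p]$ to make these limits $1/2$ and $1/(2\kappa)$. Then $y_3/y_1\to1/\kappa$.

Let $X$ and $X'$ be independent Poisson variables with means $1/p$ and $D/2$. Given the epidemic, the law of one count history converges in total variation, in probability, to the equal mixture of $(X,X',0,0)$ and $(0,0,X,X')$. This limit does not depend on $\kappa$. Reports are conditionally independent and $n$ is fixed, so their joint laws have a common limit as well.

Finally, $\iota=O(p)$ and $\Delta\le\rho D$. With $\delta=D/2$, a Chernoff bound gives $P(d<\delta)\le e^{-\Omega(D)}$ for large $n_0$. ∎

### Proof of Theorem 5

**Construction.** Let $\ell=\lceil2(\alpha+2)\ln(1/p)/p\rceil$, and take $n_0=\lceil p^{-\alpha}\rceil$ gadgets. Each gadget has three classes $U_1,U_2,U_3$ of size $\ell$, two relay sets $R_1,R_2$ of size $\lceil\ell/p\rceil$, and one trigger node. For $j=1,2$, join every node of $R_j$ to the trigger and to all of $U_j\cup U_3$.

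Add two global sets $G_1,G_2$ of size $\lceil1/p\rceil$. Join every node of $G_j$ to $U_j\cup U_3$ in every gadget. Import $G_1\cup G_2$ at step $0$, and use the rates $(p,0,p,p)$.

**An unobserved count.** In one gadget, let $X_1,X_2,X_3$ count the infections in the three classes at step $1$. They are independent binomials with $\ell$ trials and success probabilities bounded away from $0$ and $1$. Reports depend on them only through

$$O=(X_1+X_3,\ X_2+X_3).$$

Let $\mu(O)$ be a conditional median of $X_3$ given $O$. Each value of the triple has probability $O(\ell^{-3/2})$. With probability at least $3/4$, the pair $O$ lies in a fixed set of $O(\ell)$ points. So for a small constant $c>0$ and large $\ell$,

$$
P\big(|X_3-\mu(O)|\le c\sqrt\ell\big)\le1/2,\qquad\text{and hence}\qquad \mathbb E|X_3-\mu(O)|\ge c\sqrt\ell/2.
$$

Let $\chi=1$ if $X_3>\mu(O)$ and $\chi=0$ if $X_3<\mu(O)$. Break ties at random so that $P(\chi=1\mid O)=1/2$. At step $2$, rule I imports the gadget's trigger when $\chi=1$, and rule II imports it when $\chi=0$.

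**The reports are indistinguishable.** At step $3$, an imported trigger infects at least $\ell/2$ nodes of each relay set, except with probability $2e^{-\ell/8}$. At step $4$, each remaining $U$-node in that gadget then escapes with probability at most $(1-p)^{\ell/2}\le p^{\alpha+2}$.

By a union bound, with probability $1-o(1)$ the process agrees with an idealized one in which every triggered gadget has all its $U$-nodes infected by step $4$. In the idealized process, all reports are functions of the pairs $O$, the trigger decisions and the relay infections. Under both rules, each trigger decision is a fair bit independent of $O$. So the complete data have the same law under the two rules.

**The outbreak sizes differ.** In the idealized process, a triggered gadget ends with $3\ell$ infected $U$-nodes. An untriggered gadget ends with $(X_1+X_3)+(X_2+X_3)-X_3$. The expected gadget totals under the two rules therefore differ by

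$$
\mathbb E[X_3(2\chi-1)]=\mathbb E|X_3-\mu(O)|\ge c\sqrt\ell/2 .
$$

Gadget totals are independent and have variance $O(\ell^2)$. So the expected values of $|H_4|$ differ by $\Omega(n_0\sqrt\ell)$, while its standard deviation is $O(\ell\sqrt{n_0})=o(n_0\sqrt\ell)$.

Since the data have the same law, Chebyshev's inequality shows that under one of the rules any estimate of $|H_4|$ has error $\Omega(n_0\sqrt\ell)$ with probability at least $1/2-o(1)$. The same holds in the original process.

Under both rules $m=\Theta(n_0\ell)$, and $m\ge p^{-\alpha}$ for small $p$. The relative error is thus $\Omega(\ell^{-1/2})=\Omega(\sqrt{p/\ln(1/p)})$. Finally, $\iota=O(1/\ell)=O(p)$, and $N$ is polynomial in $1/p$, so $\epsilon=O(\sqrt{p\ln(1/p)})$. ∎
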